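# When the optimal policy stays optimal: a correction and a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov decision process (MDP) is consistent if a policy that is optimal now is still optimal at each state it reaches. Theorem 4.1 of Osogami and Morimura (2015) asserts consistency whenever the objective function is optimality-consistent and the constraints are non-decreasing. We show that this assertion is false, so it has no proof at its stated strength. It fails for a two-step MDP that maximizes expected reward over all policies. We then correct the theorem and prove it in one paragraph. The correction requires that candidate policies can be pasted together, and it adds one condition on the constraints, which we show to be necessary. We also determine which constraints give consistency for every optimality-consistent objective function: they are exactly those that restrict the available transitions state by state.

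*Keywords:* Markov decision processes, principle of optimality, constraints, dynamic risk measures, time-consistency

*MSC:* 90C40

## 1. Introduction

An agent who solves a Markov decision process (MDP) at the outset may solve it again after each transition. With expected reward and no constraints, Bellman's principle [1] says that the agent never has a reason to change the plan. With a risk-sensitive objective function or with constraints, such a reason can arise [4].

Osogami and Morimura [7], following their earlier paper [6], proposed a general criterion for ruling this out. Their main result, Theorem 4.1 of [7], has two hypotheses. The objective function is *optimality-consistent*: a gain after some transition, with no loss after any other, is already a gain before the transition. The constraints are *non-decreasing*: a feasible policy stays feasible. The claimed conclusion is that an optimal policy stays optimal.

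Their proof pastes a better continuation into a given policy and shows that the pasted policy has a larger objective value. It does not show that the pasted policy is a candidate, or that it is feasible. Either can fail, and the conclusion can fail with it. The first omission is repaired by a standard convention on candidate policies. The second is substantive, and it invalidates one of the applications in [7].

We therefore cannot prove the printed statement, and we prove an exact replacement. Under the convention on candidates and the two original hypotheses, **consistency holds if and only if pasting a better feasible continuation into a feasible policy preserves feasibility** (Theorem 1 and Lemma 1). In particular, Theorem 1 applies to every pair of objective function and constraints for which the hypotheses and the conclusion of the printed theorem hold. Corollaries 1 and 2 turn the added condition into explicit descriptions of the constraints.

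The pasting argument itself goes back to Bellman and is the one used in [7]. Our contributions are the counterexample on constraints, the exact condition, a reduced form of the argument, and the two corollaries.

Section 2 gives the counterexamples, and Section 3 sets up the model. Section 4 proves sufficiency and then necessity. Section 5 revisits applications from [7], and Section 6 discusses related work. No result from the literature is used in the proofs.

## 2. Dependency on the initial state under non-decreasing constraints

An agent starts at A and moves, without reward, to B or B′ with probability 1/2 each. The agent then takes one action and stops. Action $a$ pays 0, and action $b$ pays 4. Only $a$ is available at B, while both are available at B′. There are thus two policies, and both are candidates.

Let $X$ be the total reward. At each state, the agent solves

$$
\text{maximize } \ \mathsf E[X] \qquad \text{subject to } \ \max[X]-\min[X]\le 1, \tag{1}
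$$

where all quantities are conditional on that state. Expectation is optimality-consistent. The constraint is non-decreasing, because the set of possible values of $X$ can only shrink over time. Appendix A checks both facts against the original definitions.

| Action at B′ | Mean from A | Range from A | Variance from A | Mean from B′ | Range and variance from B′ |
|---|---|---|---|---|---|
| $a$ | 0 | 0 | 0 | 0 | 0 |
| $b$ | 2 | 4 | 4 | 4 | 0 |

*Table 1: The total reward under the two policies.*

From A, the policy choosing $a$ is the only feasible one, so it is the unique optimum. It reaches B′ with probability 1/2. From B′, both policies are feasible, and $b$ is strictly better. **Hence Theorem 4.1 of [7] is false.** Randomization does not help, since any positive probability of choosing $b$ violates (1) at A.

Table 1 gives the same conclusion if we instead require variance at most 1 at the current state and at every state reached later. This is the kind of constraint that (15) and Corollary 3 of [7] introduce in order to restore consistency. Problem (15) there is a minimization, for which we reverse the signs of the rewards.

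A separate difficulty is that Definition 4.1 of [7] allows an arbitrary set of candidate policies. Drop the constraint, and make both actions available at both B and B′. Let the only candidates be "$a$ at B, $b$ at B′" and "$b$ at B, $a$ at B′". Both have mean 2 and are optimal from A, but the first is not optimal from B. Some assumption on the candidates is thus needed even for unconstrained expectation.

## 3. Markov decision processes

Fix a horizon $N\ge2$. As in [7], states record the history and the accumulated reward. A state at time $n$ is a sequence $(x_0,r_0,\dots,x_n,r_n)$, where the $x_i$ are labels from a fixed infinite set and $r_i\in\mathbb R$ is the reward accumulated by time $i$. A *child* of a state extends it by one step. Distinct children have no common descendant.

An MDP has a finite set $\mathbf S$ of states and a set $\Pi$ of candidate policies, which may be infinite. At a state $s$ before time $N$, the action of a policy $\pi$ determines a distribution $p^\pi(\cdot\mid s)$ on the children of $s$.

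We call the total reward, together with the Markov chain that generates it, a *prospect*. Formally, a prospect at a state of time $N$ is just that state, and it pays $r_N$. A prospect $Y$ at an earlier state $s$ consists of

- a finitely supported distribution on the children of $s$, called the *first step* of $Y$, whose support is the set of *successors* of $Y$; and
- a prospect $Y_t$ at each successor $t$, called a *branch* of $Y$.

A policy $\pi$ generates the prospect $X^\pi(s)$ with first step $p^\pi(\cdot\mid s)$ and branches $X^\pi(t)$. A prospect *visits* the states that it reaches with positive probability, including the one where it starts.

For $0\le n<N$, the objective function $f_n$ assigns a real number to each prospect at time $n$. The constraint $h_n$ assigns it 1 (*feasible*) or 0 (*infeasible*). We assume no convexity, continuity, or separability. A policy is *optimal from* a state $s$ of time $n$ if it solves

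$$
\text{maximize}_{\pi\in\Pi}\ \ f_n(X^\pi(s))\qquad\text{subject to }\ h_n(X^\pi(s))=1 .
$$

We write $\mathtt{MDP}_{f,h}$ for the family of all MDPs with the given $f$ and $h$.

Let $Y[t\leftarrow W]$ be $Y$ with its branch at $t$ replaced by a prospect $W$ at $t$. Let $\pi[t\leftarrow\sigma]$ be the policy that follows $\sigma$ at $t$ and its descendants, and follows $\pi$ elsewhere. This *pasting* changes no action at the parent $s$ of $t$ or in the other branches. Hence, if $p^\pi(t\mid s)>0$,

$$
X^{\pi[t\leftarrow\sigma]}(s)=X^\pi(s)\,[\,t\leftarrow X^\sigma(t)\,]. \tag{2}
$$

## 4. Conditions for consistency

Unless stated otherwise, $1\le n<N$, the state $s$ is at time $n-1$, and $t$ is a child of $s$. Each definition is required for all such $n$, $s$, and $t$.

**Definition 1.** The set $\Pi$ is *closed at $t$* if $\pi[t\leftarrow\sigma]\in\Pi$ for all $\pi,\sigma\in\Pi$. We call $\mathtt{MDP}_{f,h}$ *consistent under pasting* if the following holds in every MDP whose $\Pi$ is closed at $t$: each $\pi$ that is optimal from $s$ and has $p^\pi(t\mid s)>0$ is optimal from $t$.

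Without the closure requirement, this is Definition 4.1 of [7]. When actions can be chosen independently at different states, as in an ordinary MDP, $\Pi$ is closed at every state.

### 4.1. Preliminaries

We first write the two hypotheses of [7] in terms of prospects (see Appendix A).

**Definition 2.** The objective function $f$ is *optimality-consistent* if $f_{n-1}(Y)<f_{n-1}(Z)$ whenever $Y$ and $Z$ are prospects at $s$ with the same first step and $f_n(Y_t)\le f_n(Z_t)$ at all successors, with at least one strict inequality. The constraint $h$ is *non-decreasing* if $h_{n-1}(Y)\le h_n(Y_t)$ for every prospect $Y$ at $s$ and every successor $t$.

The next condition is the one missing from [7].

**Definition 3.** Let $Y$ be a feasible prospect at $s$, and let $W$ be a feasible prospect at a successor $t$ with $f_n(W)>f_n(Y_t)$. We call $Y[t\leftarrow W]$ an *improvement* of $Y$. Given $f$, we say that $h$ *permits improvements* if every improvement is feasible.

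### 4.2. Sufficient conditions

**Theorem 1.** *Let $f$ be optimality-consistent and $h$ be non-decreasing. If $h$ permits improvements, then $\mathtt{MDP}_{f,h}$ is consistent under pasting.*

*Proof.* Let $\pi$ be optimal from $s$, let $t$ be a successor of $Y=X^\pi(s)$, and let $\Pi$ be closed at $t$. Since $h_n(Y_t)\ge h_{n-1}(Y)=1$, the policy $\pi$ is feasible from $t$. If some $\sigma\in\Pi$ were feasible and strictly better from $t$, then by (2) the candidate $\pi[t\leftarrow\sigma]$ would generate an improvement of $Y$. This improvement is feasible by hypothesis. It is strictly better than $Y$ by optimality-consistency, because one branch is better and the rest are unchanged. This contradicts the optimality of $\pi$ from $s$. ∎

The proof needs no case distinction. It also avoids the step in [7] that selects an optimal policy from $t$, which need not exist when there are infinitely many actions.

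The same argument shows what the original hypotheses give with nothing added. For an arbitrary $\Pi$, the policy $\pi$ is feasible from $t$. From $t$ it is also at least as good as every $\sigma$ for which $\pi[t\leftarrow\sigma]$ is a candidate and is feasible from $s$.

### 4.3. Remarks on constraints that permit improvements

Call $h$ *statewise* if there are sets $Q(u)$ of distributions, one for each state $u$ before time $N$, such that a prospect is feasible exactly when it uses a step in $Q(u)$ at each such state $u$ that it visits.

A statewise $h$ is non-decreasing, because every step of a branch is a step of the whole prospect. It permits improvements for every $f$, because every step of $Y[t\leftarrow W]$ is a step of $Y$ or of $W$. Theorem 1 thus applies to it with any optimality-consistent objective function.

The trivial constraint $h\equiv1$ is statewise. So is $\Pr(X\in G)=1$ for any $G\subseteq\mathbb R$, where $X$ is the payoff, since it restricts only the steps at time $N-1$.

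Theorem 1 also covers constraints that are not statewise. Let $f$ be optimality-consistent, and require that the continuation from each visited state of each time $\ell<N$ have $f_\ell\ge c_\ell$. This constraint is non-decreasing by construction. An improvement raises $f$ at the starting state and has only feasible branches, so it is feasible.

For an instance, take the first MDP of Section 2 with $f=\mathsf E$, $c_0=1$, and $c_1=0$. From A, the policy choosing $a$ has feasible branches and the same first step as the feasible policy choosing $b$. Yet it is infeasible, so the constraint is not statewise.

### 4.4. Necessary conditions

The proof of Theorem 1 uses three facts: feasibility persists, improvements are feasible, and improvements are better. None of them can be dispensed with.

**Lemma 1.** *Let $f$ and $h$ be arbitrary, and suppose that $\mathtt{MDP}_{f,h}$ is consistent under pasting. Then $h$ is non-decreasing, and every improvement $Y'$ of a feasible $Y$ is feasible and satisfies $f_{n-1}(Y')>f_{n-1}(Y)$.*

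*Proof.* Let $Y$ be feasible at $s$, with successor $t$. Form an MDP from the states visited by $Y$, preceded by a deterministic path through the ancestors of $s$. Give it one policy, $\pi$, with $X^\pi(s)=Y$. The set $\{\pi\}$ is closed at $t$, and $\pi$ is optimal from $s$. So $\pi$ is optimal, and hence feasible, from $t$. Thus $h$ is non-decreasing.

Now let $Y'=Y[t\leftarrow W]$ be an improvement. Add the states visited by $W$, and let $\pi$ use the steps of $W$ at the new states. Add a policy $\sigma$ that uses the steps of $W$ at all states visited by $W$ and agrees with $\pi$ elsewhere. Then $X^\pi(s)=Y$ and $X^\sigma(s)=Y'$. The two policies differ only at $t$ and its descendants, so $\{\pi,\sigma\}$ is closed at $t$.

Because $W$ is feasible and better than $Y_t$, the policy $\pi$ is not optimal from $t$. By consistency, it is not optimal from $s$. Since it is feasible from $s$, the only other candidate, $\sigma$, must be feasible and strictly better from $s$. ∎

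Under the two original hypotheses, the condition added in Theorem 1 is therefore necessary and sufficient. That condition involves both $f$ and $h$. If one wants a condition on $h$ alone, as in [7], there is only one choice.

**Corollary 1.** *$\mathtt{MDP}_{f,h}$ is consistent under pasting for every optimality-consistent $f$ if and only if $h$ is statewise.*

*Proof.* Sufficiency was shown in Section 4.3. For necessity, Lemma 1 with $f=\mathsf E$ shows that $h$ is non-decreasing.

We claim that $Y[t\leftarrow W]$ is feasible whenever $Y$ and $W$ are. This is trivial if $W=Y_t$. Otherwise, with $t$ at time $n$, define $f_n(V)=\mathbf 1\{V=W\}$. For $m>n$, put $f_m\equiv0$. For $m<n$, let $f_m(V)$ be the average of $f_{m+1}$ over the branches of $V$, weighted by its first step.

This $f$ is optimality-consistent: an average with positive weights is strictly increasing in each term, and no strict inequality occurs after time $n$. For this $f$, the prospect $Y[t\leftarrow W]$ is an improvement of $Y$, so Lemma 1 proves the claim.

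Let $Q(u)$ be the set of first steps of feasible prospects at $u$. At time $N-1$, a prospect is determined by its first step, so it is feasible exactly when that step is in $Q(u)$.

At an earlier time, a feasible prospect has its first step in $Q(u)$ and has feasible branches. Conversely, let $Z$ have these two properties. Take a feasible prospect with the same first step, and replace its branches by those of $Z$, one at a time. By the claim, $Z$ is feasible. Backward induction on time now shows that $h$ is statewise. ∎

Many constraints in use apply one fixed test to the conditional distribution of the total reward. For these, a single objective function such as expectation already forces a narrow form.

**Corollary 2.** *Suppose that $h_n(Y)=H(\mu_Y)$ for $0\le n<N$, where $\mu_Y$ is the distribution of the payoff of $Y$ and $H$ does not depend on $n$. Let $f$ be optimality-consistent, and suppose that, at each state of time $N-1$, it strictly prefers a larger sure payoff to a smaller one. Then $\mathtt{MDP}_{f,h}$ is consistent under pasting if and only if the constraint is $\Pr(X\in G)=1$ for some $G\subseteq\mathbb R$.*

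*Proof.* Sufficiency was shown in Section 4.3. For necessity, let $G$ be the set of $y$ such that $H$ accepts the point mass at $y$. Let $\mu$ put positive masses $q_1,\dots,q_k$ on $y_1<\dots<y_k$. Let $Y$ be a prospect at time $N-2$ that moves to distinct states $t_i$ with probabilities $q_i$ and then pays $y_i$ surely, so that $\mu_Y=\mu$.

If $H(\mu)=1$, then the branches of $Y$ are feasible by Lemma 1, so every $y_i$ is in $G$.

Conversely, suppose that every $y_i$ is in $G$. The prospect with the same first step that pays $y_1$ on all branches is feasible. For $i=2,\dots,k$ in turn, raise its payoff on branch $i$ to $y_i$. Each change is an improvement, so it preserves feasibility by Lemma 1. Hence $H(\mu)=1$. ∎

## 5. Implications for previously studied MDPs

In this section, the objective function is optimality-consistent and all policies are candidates.

### 5.1. Risk-sensitive MDPs without constraints

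Theorem 1 applies with $h\equiv1$. The conclusion of [7] therefore stands in this case, for example for expectation and the entropic risk measure.

### 5.2. MDPs with constraints

The bounds $\max[X]\le\delta$ and $\min[X]\ge\delta$ from Section 4.4 of [7] have the form $\Pr(X\in G)=1$, so they do give consistency. The bound on $\max[X]-\min[X]$ in (1) does not, although it is also non-decreasing.

Corollary 3 of [7] makes a constraint non-decreasing by imposing it again at all states reached later. Section 2 shows that this does not restore consistency for a bound on variance.

It does restore consistency for a bound $\mathsf E[g(X)\mid S_\ell]\le\delta$, where $S_\ell$ is the state at time $\ell$ and $g$ and $\delta$ are fixed. This includes chance constraints on $X$. Indeed, the bounds at the visited states of time $N-1$ imply all earlier bounds by averaging, so the strengthened constraint is statewise.

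## 6. Conclusion

Non-decreasing constraints carry feasibility forward in time. The principle of optimality also needs the feasibility of a better continuation to carry backward. Theorem 4.1 of [7] omits this requirement and is false as stated. With the requirement and closure under pasting, the theorem has a one-paragraph proof, and Lemma 1 shows that the requirement cannot be weakened.

The closest work is [6, 7], from which we take the model and both original hypotheses. Testing necessity on MDPs with one or two policies follows Lemma 4.1 of [7], and the first paragraph of our proof of Lemma 1 is essentially their argument. Cohen and Elliott [3] assume a pasting property for policy sets and use a similar two-policy test.

In stochastic programming, strict monotonicity is known to make all optimal policies time-consistent. See Proposition 6.80 of [9], its discussion by Shapiro and Ugurlu [10], and Pichler, Liu, and Shapiro [8]. Those works impose constraints stage by stage, so the difficulty of Section 2 does not arise. For such constraints, Theorem 1 is the classical exchange argument, and we claim no new idea.

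Haviv [4] showed that Bellman's principle can fail under constraints on expected state-action frequencies, whereas sample-path constraints avoid the failure. Corollary 2 can be viewed as a finite-horizon converse to the second observation. It is similar in spirit to the results of Weber [11] and of Kupper and Schachermayer [5], where dynamic consistency sharply limits distribution-invariant risk measures. Chow and Pavone [2] obtain consistency in another way, by updating the risk threshold along the trajectory.

## Appendix A. The original definitions

Definitions 4.3 and 4.4 of [7] concern random variables $Y$ and $Z$ on an arbitrary finite Markov chain whose states record the history. Optimality-consistency is the implication

$$
\Pr\big(f_n(Y)\le f_n(Z)\big)=1\ \text{ and }\ \Pr\big(f_n(Y)<f_n(Z)\big)>0
\ \Longrightarrow\ \Pr\big(f_{n-1}(Y)<f_{n-1}(Z)\big)>0 .
$$

The non-decreasing property is $\Pr\big(h_{n-1}(Y)\le h_n(Y)\big)=1$.

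**These give Definition 2.** Take a chain that is surely at $s$ at time $n-1$. The values at time $n-1$ are then constants. At time $n$, "with probability one" means "at every successor", and "with positive probability" means "at some successor".

Two prospects with the same first step are placed on one chain by sharing that step and then running their branches independently. Each keeps its own value under $f$. The proof in [7] relies on the same convention when it applies optimality-consistency to the rewards of two different policies.

**The counterexamples satisfy the original definitions directly.** For expectation, suppose that $D=\mathsf E[Z-Y\mid S_n]$ is nonnegative and is positive with positive probability. Then $\mathsf E[Z-Y\mid S_{n-1}]=\mathsf E[D\mid S_{n-1}]$ has positive mean, so it is positive with positive probability.

For the constraint in (1), the state $S_n$ determines $S_{n-1}$. The support of $Y$ given $S_n$ is therefore almost surely contained in its support given $S_{n-1}$, and the range cannot increase.

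For the strengthened variance constraint, the inequalities required at time $n$ are among those required at time $n-1$.
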